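# A short proof of a stopping rule for stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic approximation; Stopping rule; Mean-square error; Worst-case analysis

**Abstract.** Wada and Fujisaki (2015) gave a number of recursions, computable in advance, after which the Robbins–Monro procedure meets a prescribed mean-square tolerance. They assume a contraction condition on the averaged Jacobian, a step size of order $1/k$ matched to that condition, and independent zero-mean noise with a common finite covariance. We give a short, self-contained proof of their theorem under the same assumptions. Once the error is multiplied by a shifted recursion number, it becomes a random walk whose drift never increases its norm. Its second moment therefore grows at most linearly, and the theorem follows. A linear equation attains the resulting bound. In this setting, the factor 4 in the original rule can thus be replaced by 1, which is optimal for nonzero noise.

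## 1. Introduction

The procedure of Robbins and Monro (1951) seeks a zero of a function that can be evaluated only with noise. Its user has to decide how many recursions to run. Wada and Fujisaki (2015, Theorem 3) answered this question for a class of nonlinear equations by a rule that needs no measured data. They view the candidate solution as the state of a time-varying system with a noise input, and they defer the proof, which they call "somewhat complicated", to a section of its own.

Finite-time bounds of this type are usually proved in two stages. One first derives a scalar recursive inequality with varying coefficients for the mean-square error, and then solves it. The second stage may use the lemma of Chung (1954), induction on a guessed bound (Nemirovski, Juditsky, Lan, & Shapiro, 2009), or estimates of sums of products (Chen & Maguluri, 2026). The shortest method known to us, and the closest to ours, is the weighted telescoping of Lacoste-Julien, Schmidt, and Bach (2012). Stich (2019) uses a version in which the squared error carries the square of a shifted recursion number as its weight.

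These short or recent analyses do not give the stopping rule as they stand. The two telescoping arguments concern convex minimization and use twice the gain considered here. For contractive maps, the elementary analysis of Chandak (2026, Theorem 1) needs at least twice this gain, and the $O(1/k)$ bound of Chen and Maguluri (2026, Theorem 2.1) needs a strictly larger gain. Both of the latter allow more general norms and noise than we do.

In this paper, we put the weight on the error *vector*, before estimating the recursion. One triangle inequality and one expansion of a square then show that each step adds at most a constant to the second moment, so the second stage disappears. The ingredients are known. Our weight is the square root of the type used by Stich. It is also suggested by the classical fact that, for a linear equation with the ideal gain, the procedure computes a sample mean (see Lai & Robbins, 1979). The triangle inequality is the usual one for a relaxed contraction, as in Chandak (2026); see also the one-step bound of Cortild, Cartis, and Peypouquet (2026, Lemma 2.15). Our contribution is to combine them into a proof of the full stopping rule that needs no auxiliary lemma and gives the exact worst-case error.

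Section 2 states the rule and its sharp form. Section 3 gives a numerical example. Section 4 contains the proofs, and Section 5 concludes.

## 2. The stopping rule and its sharp form

Let $f:\mathbb R^n\to\mathbb R^n$ be an unknown function, and let $x^*$ be the solution of

$$f(x)=0. \tag{1}$$

At recursion $k\in\mathbb N=\{1,2,\dots\}$, we hold a candidate $x_k$ and observe

$$y_k=f(x_k)+\xi_k. \tag{2}$$

We write $\|\cdot\|$ for the Euclidean norm and for its induced matrix norm. The hypotheses are those of Wada and Fujisaki (2015).

**Assumption 1.** The function $f$ is differentiable on $\mathbb R^n$, with Jacobian $\nabla f$. For some $\zeta>0$ and $\eta\in(0,1)$, and for every $x\ne x^*$, the following integral exists and satisfies

$$\left\|\int_0^1\left(I-\frac{\nabla f(x^*+t(x-x^*))}{\zeta}\right)\mathrm dt\right\|\le1-\eta. \tag{3}$$

**Assumption 2.** The random vectors $\xi_1,\xi_2,\dots$ are independent, and each has mean zero and finite covariance matrix $\Sigma$.

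From a given $x_1\in\mathbb R^n$, the candidates are generated by

$$x_{k+1}=x_k-a_ky_k,\qquad a_k=\frac1{\eta\zeta(k_0+k)}. \tag{4}$$

The theorem to be proved is the following.

**Theorem 3** (Wada & Fujisaki, 2015). *Let Assumptions 1 and 2 hold, and let $\alpha,\beta>0$. Suppose that $\bar k,k_0\in\mathbb N$ satisfy*

$$\bar k\ge\max\{\tau_1,\tau_2\}, \tag{5}$$

$$\tau_1:=\frac{k_0+1}{\sqrt\alpha}-k_0, \tag{6}$$

$$\tau_2:=\frac{4\operatorname{Tr}\Sigma}{\beta\eta^2\zeta^2}-k_0, \tag{7}$$

$$k_0\ge\frac1\eta-1. \tag{8}$$

*Then, for every $x_1\in\mathbb R^n$, the procedure (4) gives*

$$\mathsf E\big[\|x_{\bar k}-x^*\|^2\big]\le\alpha\|x_1-x^*\|^2+\beta. \tag{9}$$

The same proof identifies the worst case. Throughout, put

$$c:=\frac{\operatorname{Tr}\Sigma}{\eta^2\zeta^2}.$$

**Proposition 4.** *Under Assumptions 1 and 2 and condition (8), the procedure (4) satisfies*

$$\mathsf E\big[\|x_k-x^*\|^2\big]\le\frac{k_0^2\|x_1-x^*\|^2+(k-1)c}{(k_0+k-1)^2} \tag{10}$$

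*for all $k\in\mathbb N$ and $x_1\in\mathbb R^n$. Equality holds for $f(x)=\eta\zeta(x-x^*)$, which satisfies Assumption 1.*

**Corollary 5.** *Fix $\eta,\zeta,\Sigma$, and $k_0\in\mathbb N$ satisfying (8). For $\alpha,\beta>0$ and $\bar k\in\mathbb N$, the procedure (4) achieves (9) for every $x_1$, and for every function and noise sequence obeying Assumptions 1 and 2, if and only if*

$$\frac{k_0}{k_0+\bar k-1}\le\sqrt\alpha\qquad\text{and}\qquad\frac{(\bar k-1)c}{(k_0+\bar k-1)^2}\le\beta. \tag{11}$$

*Theorem 3 remains true when the factor 4 in (7) is replaced by 1. If $\Sigma\neq0$, it fails for every smaller positive factor.*

## 3. Numerical example

Let $n=1$, $f(x)=2x+\sin x$, and $\Sigma=1$. Since $|1-f'(x)/2|\le1/2$, Assumption 1 holds with $x^*=0$, $\zeta=2$, and $\eta=1/2$. With $k_0=1$, the bound (10) reads

$$\mathsf E[x_k^2]\le\frac{x_1^2+k-1}{k^2}.$$

Take $\alpha=10^{-4}$ and $\beta=10^{-3}$. Then $\tau_1=199$ and $\tau_2=3999$, so Theorem 3 stops at $\bar k=3999$. The conditions (11) are $\bar k\ge100$ and $1000(\bar k-1)\le\bar k^2$, and their least common solution is $\bar k=999$. No earlier index works for all initial points and all equations with these parameters, because $f(x)=x$ attains the bound.

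## 4. Proofs

### 4.1. Proof of Theorem 3

Put $e_k:=x_k-x^*$. Since $f(x^*)=0$, the fundamental theorem of calculus¹ shows that the matrix in (3) maps $x-x^*$ to $x-x^*-f(x)/\zeta$. Hence

$$\|e_k-f(x_k)/\zeta\|\le(1-\eta)\|e_k\|, \tag{12}$$

which also holds trivially when $x_k=x^*$.

Define the rescaled error $z_k:=(k_0+k-1)e_k$. Subtracting $x^*$ from (4) and multiplying by $k_0+k$ gives

$$z_{k+1}=w_k-\frac{\xi_k}{\eta\zeta},\qquad w_k:=\Big(k_0+k-\frac1\eta\Big)e_k+\frac1\eta\Big(e_k-\frac{f(x_k)}{\zeta}\Big).$$

The coefficient $k_0+k-1/\eta$ is nonnegative by (8). The triangle inequality and (12) therefore yield

$$\|w_k\|\le\Big(k_0+k-\frac1\eta+\frac{1-\eta}{\eta}\Big)\|e_k\|=\|z_k\|. \tag{13}$$

In particular, all $z_k$ and $w_k$ are square integrable, by induction. The vector $w_k$ is a continuous function of $\xi_1,\dots,\xi_{k-1}$, so it is independent of the zero-mean vector $\xi_k$. Thus $\mathsf E[w_k^{\mathrm T}\xi_k]=0$, and

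$$\mathsf E\big[\|z_{k+1}\|^2\big]=\mathsf E\big[\|w_k\|^2\big]+c\le\mathsf E\big[\|z_k\|^2\big]+c. \tag{14}$$

It follows that $\mathsf E[\|z_k\|^2]\le k_0^2\|e_1\|^2+(k-1)c$, which is (10).

Finally, put $m:=k_0+\bar k$. We have $k_0\le m-1$ and $(\bar k-1)m\le(m-2)m\le(m-1)^2$. Together with (5)–(7), these give

$$\frac{k_0}{m-1}\le\frac{k_0+1}{m}\le\sqrt\alpha,\qquad\frac{(\bar k-1)c}{(m-1)^2}\le\frac cm\le\beta. \tag{15}$$

Substituting (15) into (10) proves (9). ∎

¹ Continuity of $\nabla f$ is not needed. If $g:[0,1]\to\mathbb R$ is differentiable everywhere and $g'$ is integrable, then $g(1)-g(0)=\int_0^1g'(t)\,\mathrm dt$ (Rudin, 1987, Theorem 7.21). We apply this to each component of $t\mapsto f(x^*+t(x-x^*))$.

### 4.2. Proofs of Proposition 4 and Corollary 5

The derivation of (10) used only Assumptions 1 and 2 and condition (8). For $f(x)=\eta\zeta(x-x^*)$, the matrix in (3) is $(1-\eta)I$, and $w_k=z_k$. Hence (14) and (10) are equalities. This proves Proposition 4.

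By (10), the conditions (11) imply (9). Conversely, suppose that (9) holds for this linear $f$ and every $x_1$. Letting $\|x_1-x^*\|\to\infty$ gives the first condition in (11), and taking $x_1=x^*$ gives the second.

The last inequality in (15) requires only $m\ge c/\beta$, so the factor 1 suffices in (7). Now let $c>0$, and suppose that a factor $\theta\in(0,1)$ sufficed. For any $\bar k$, the choices $\alpha=1$ and $\beta=\theta c/(k_0+\bar k)$ satisfy the modified rule. Then (11) forces

$$\frac{(\bar k-1)(k_0+\bar k)}{(k_0+\bar k-1)^2}\le\theta.$$

The left side tends to 1 as $\bar k\to\infty$, a contradiction. ∎

**Remark 6.** To relate the proof to the two-stage arguments, put $u_k:=\mathsf E[\|e_k\|^2]$. Then (14) is equivalent to

$$u_{k+1}\le(1-\eta\zeta a_k)^2u_k+a_k^2\operatorname{Tr}\Sigma.$$

The drift inequalities of Lacoste-Julien et al. (2012), Stich (2019), Chandak (2026), and Chen and Maguluri (2026) carry the analogue of the unsquared factor $1-\eta\zeta a_k$. With that factor and the step size (4), the inequality above would give only

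$$(k_0+k-1)u_k\le k_0u_1+c\sum_{i=1}^{k-1}\frac1{k_0+i}.$$

This loses a factor of order $k$ in the initial-error term and a logarithm in the noise term, so it is too weak for Theorem 3. Estimating the norm in (13) before squaring retains the square at no cost.

## 5. Concluding remarks

The stopping rule of Wada and Fujisaki follows from one property of the rescaled error: the drift does not increase its norm, and each noise term adds $c$ to its second moment. The proof uses no transition matrices, no estimates of products or series, no auxiliary noise process, and no lemma on recursive inequalities. It also gives the exact worst-case error of the procedure (4) under Assumptions 1 and 2 and condition (8). We make no optimality claim about other step sizes or algorithms.

We know of no shorter proof of the theorem. Our comparison with the original proof relies on its authors' description in Sections 1 and 2 of their paper, since the later sections were not available to us.
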